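# WHEN SLOWER ANNEALING IS SAFE: THEORY AND APPLICATIONS TO GLAUBER DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known error bounds for annealed jump processes improve as the schedule is slowed down, but this does not show that a successful run stays successful when it is given more time. We show that it need not. On a ferromagnetic Ising ring of $d$ spins in a weak field, annealed Glauber dynamics succeeds with $d^3$ updates and fails for every budget between $d^5$ and $e^d$. We then prove that slowing down is safe whenever the original run follows the whole path accurately enough. Let $M$ bound the oscillation of the reward and the logarithmic rate of change of the edge capacities. If one run has forward-KL tracking error $o(1/M)$, then every slower run, in either direction, has vanishing total-variation error. No functional inequality or action bound is assumed, and the threshold $1/M$ is optimal up to a factor $\log^2M$. The same method shows that a relaxed action bound is necessary, as well as sufficient, for polynomial-time tracking.

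## 1 INTRODUCTION

An annealed sampler runs a Markov chain while its stationary law moves from a simple distribution to the target. Its main tuning parameter is the time $T$ spent on this path, and the usual response to doubts about the output is to increase $T$.

Recent theory supports this practice. Guo et al. (2025) and Nitanda et al. (2026) bound the error of annealed Langevin dynamics by an action of the path divided by $T$. For jump processes, He et al. (2026) prove a reverse-KL bound of this form. They also introduce a weak action, which leaves a small part of the target's motion unrouted. Anonymous (2026) obtains forward-KL bounds from a discrete $\alpha$-action and argues for slow schedules in both Glauber dynamics and masked diffusion fine-tuning.

These results give sufficient conditions, and the quantity that decreases with $T$ is an upper bound. The true error could behave differently, because a slower run has time to enter traps that a faster run misses. We therefore ask: *If annealing works at one speed, must it work at every slower speed?* The answer depends on whether the run is accurate along the path or only at its end. We prove the following.

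1. Accuracy along the path is inherited by all slower runs, by the reversed schedule, and by dynamics with a larger Dirichlet form (Theorem 1). The accuracy that this requires is optimal up to logarithms (Theorem 2).
2. Polynomial-time tracking is equivalent to a bound on a relaxed action (Theorem 3). This is a converse to the weak-action guarantee of He et al. (2026).
3. Accuracy at the endpoint is not inherited, even for a one-dimensional ferromagnet (Theorem 4).

Two shorter results treat monotone systems (Proposition 1) and inserted corrector steps (Proposition 2).

## 2 PRELIMINARIES

Let $\Omega$ be finite, let $\pi_0$ be a positive distribution, and let $r:\Omega\to\mathbb R$ be a reward. We study the path
$$\pi_s\propto\pi_0e^{sr},\qquad s\in[0,1].$$
Taking $r=-\beta H$ gives linear cooling. Let $L_s$ be a generator reversible for $\pi_s$, with capacities $c_s(x,y)=\pi_s(x)L_s(x,y)$. Its Dirichlet form is
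$$\mathcal E_s(h,k)=\sum_{\{x,y\}}c_s(x,y)\,\nabla h\,\nabla k=-\pi_s(hL_sk),\qquad \nabla h=h(y)-h(x).$$
Here $\mu(h)=\sum_x\mu(x)h(x)$, also for signed $\mu$. We write $\mathcal E_s(h)=\mathcal E_s(h,h)$ and $\|h\|_s^2=\pi_s(h^2)$. A dot denotes $\partial_s$, and $C,c$ are positive universal constants.

The annealed process with horizon $T$ starts from $\pi_0$ and uses $L_{t/T}$ at time $t$. Its law $\rho^T_s$ at time $sT$ solves $\dot\rho_s^T=T\rho^T_sL_s$. As in Anonymous (2026), we call $\mathrm{KL}(\rho\|\pi)$ the forward KL. The *tracking error* is
$$\mathcal K(T):=\sup_{s\in[0,1]}\mathrm{KL}(\rho^T_s\|\pi_s).$$

**Assumption 1 ($M$-regularity).** *We have $M\ge\max\{1,\operatorname{osc}(r)\}$, where $\operatorname{osc}(r)=\max r-\min r$, and $c_s(x,y)\le e^{M|s-t|}c_t(x,y)$ for all $s,t$ and $x\ne y$.*

A heat-bath update within a set $B$ of states has capacities $\pi_s(x)\pi_s(y)/\pi_s(B)$. Single-site and block Glauber dynamics are therefore always $M$-regular with $M=\max\{1,2\operatorname{osc}(r)\}$. So are Metropolis chains with a fixed proposal.

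**Definition 1 (Relaxed action).** *For an antisymmetric flux $J$ on the edges, let $\operatorname{div}J(x)=\sum_yJ(x,y)$. Set*
$$\mathcal R(T):=\int_0^1\min_J\Big\{\frac1{4T}\sum_{\{x,y\}}\frac{J(x,y)^2}{c_s(x,y)}+\frac12\|\dot\pi_s+\operatorname{div}J\|_1\Big\}\,ds .$$

This is a penalized form of the weak action of He et al. (2026), who constrain the unrouted mass instead.

## 3 SLOWING DOWN ANNEALED JUMP PROCESSES

Section 3.1 gives the general results, and Section 3.2 turns to Ising models. The proofs are in the appendices.

### 3.1 Stability guarantees

**Theorem 1 (Stability under slowdown).** *Let $L$ and $L'$ be $M$-regular generators for the same path, and let $\mathcal K(T)$ be the tracking error of $L$. Suppose that $T'\mathcal E'_s(h)\ge T\mathcal E_s(h)$ for all $s$ and $h$. Run $L'$ with horizon $T'$, either forward from $\pi_0$ or backward from $\pi_1$, and let $\nu_s$ be its law when the target is $\pi_s$. Then*
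$$\sup_s\mathrm{TV}(\nu_s,\pi_s)\le C\big(M\,\mathcal K(T)\big)^{1/4}.$$
*In particular, this holds for $L'=L$ and every $T'\ge T$.*

The bound is uniform in $T'$, in the size of $\Omega$, and in the mixing times. The forward KL is at most $2(1+M)$ times the total variation (Lemma 1), so the slower run also tracks in forward KL when $M^5\mathcal K(T)\to0$. Thus cooling tracks in polynomial time exactly when heating does. The same equivalence holds between Metropolis and heat-bath updates of Ising spins, whose capacities agree within a factor of two.

**Remark 1 (Relation to comparison theorems).** Peskun (1973) compares asymptotic variances for a fixed target, and Maire et al. (2014) extend this to alternating kernels. For moving targets, Patel et al. (2026) identify the asymptotic variance of annealed importance sampling as $T\to\infty$. The censoring inequality of Peres & Winkler (2013) holds in finite time, but needs a monotone system and fails in general (Holroyd, 2011). Theorem 1 is a finite-time comparison for a moving target without any order structure.

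The factor $M$ is needed.

**Theorem 2 (Sharpness of the threshold).** *There is a sequence of $M$-regular annealed processes, with $M\to\infty$ and horizons $T<T'\le M^{10}T$, such that*
$$\mathcal K(T)\le\frac{C\log^2M}{M}\qquad\text{and}\qquad \mathrm{TV}(\rho_1^{T'},\pi_1)\to1 .$$

In this example the slower process repeatedly stores its small lag in coordinates that never relax afterwards, and the stored errors add up.

To prove Theorem 1, we turn the accurate run into an approximate flux for the target path. This also characterizes tracking.

**Theorem 3 (Necessity of the relaxed action).** *Under Assumption 1,*
$$\mathcal K(T)\le4(1+M)\,\mathcal R(T).$$
*Conversely, if $M^2\mathcal K(T)\le1$, then*
$$\mathcal R(T)\le C\big(M^2\mathcal K(T)\big)^{1/4}.$$
*Hence, for a family with $M\le\mathrm{poly}(d)$, one can achieve $\mathcal K(T)\le\varepsilon$ with $T=\mathrm{poly}(d,1/\varepsilon)$ for all $\varepsilon$ if and only if the same is true of $\mathcal R(T)$.*

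**Remark 2 (Comparison with He et al. (2026) and Anonymous (2026)).** The first inequality is a forward-KL version of the weak-action guarantee of He et al. (2026, Theorem 1.1). The converse is the new direction: the weak action certifies every instance of polynomial-time tracking, up to a polynomial loss.

Moreover, the optimal flux in Definition 1 satisfies $|J|\le2Tc_s$ (Appendix D). When the total jump rate is at most one, its local energy $\frac1{2\pi_s(x)}\sum_yJ(x,y)^2/c_s(x,y)$ is at most $2T^2$. So a polynomial $\alpha$-action in the sense of Anonymous (2026) is also necessary, uniformly in $\alpha$, once a small residual is allowed.

### 3.2 Application: Annealed Glauber dynamics

We now take the random-scan heat-bath generator, so that $T$ is the expected number of single-site updates. With uniform $\pi_0$, this is Algorithm 1 of Anonymous (2026).

**Theorem 4 (Ising ring in a weak field).** *On $\{-1,+1\}^{\mathbb Z/d\mathbb Z}$, let $\pi_0$ be uniform and let*
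$$r(x)=d^3\sum_ix_ix_{i+1}+\sum_ix_i .$$
*Fix $\eta\in(0,1)$ and let $d$ be large.*

1. *If $d^{2+\eta}\le T\le d^{4-\eta}$, then $\mathrm{KL}(\rho^T_1\|\pi_1)\le\exp(-d^{\eta/10})$.*
2. *If $d^{4+\eta}\le T\le e^d$, then the output is the all-minus state with probability at least $\frac12-o(1)$, and $\mathrm{KL}(\rho_1^T\|\pi_1)\ge(1-o(1))\,d$.*

A fast run still contains domain walls when the field becomes effective, and the field drives them toward the ground state. A slow run loses its last wall while the field is negligible, so it commits to an almost uniform sign. Terminal accuracy therefore cannot replace $\mathcal K(T)$ in Theorem 1, even when it is superpolynomially small.

**Remark 3 (Relation to earlier studies of cooling rates).** Cohn & Fielding (1999) give optimization examples in which fast cooling is preferable. Krapivsky (2010) studies the wall density in a slowly cooled Ising chain. For the Curie–Weiss model in a weak field, Ali et al. (2026) find that slower cooling improves the mode weights, though only slightly. In Theorem 4, a larger budget makes the output law worse by an extensive amount.

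The ring's reward is not increasing in the spins. For increasing rewards, the argument of Peres & Winkler (2013) adapts to moving targets.

**Proposition 1 (Monotone systems).** *Suppose that $\Omega$ is partially ordered, $r$ is increasing, every jump joins comparable states, and every $e^{tL_s}$ preserves increasing functions. Then $\mathrm{KL}(\rho_s^T\|\pi_s)$ is nonincreasing in $T$ for each $s$.*

This covers the mean-field Ising model of Anonymous (2026, Theorem 2). By symmetry, its KL error equals that of the absolute magnetization, which is a birth–death chain with an increasing reward.

## 4 STAGEWISE ANNEALING AND CORRECTOR STEPS

When annealing proceeds in stages, extra time amounts to inserting kernels. In this case there is a bound with constant one.

**Proposition 2 (Inserted updates).** *Let $P_1,\dots,P_N$ be arbitrary Markov kernels. Let $Q_j$ be a Markov kernel with nonnegative spectrum that is reversible for a positive distribution $\pi^{(j)}$. Set $\rho_j=\rho_{j-1}P_j$ and $\nu_j=\nu_{j-1}P_jQ_j$, with $\nu_0=\rho_0$. Then*
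$$\mathrm{KL}(\rho_N\|\nu_N)\le\sum_{j=1}^N\mathrm{KL}(\rho_j\|\pi^{(j)}),$$
*and the constant one is optimal for every $N$.*

The choice $Q_j=e^{t_jL_{s_j}}$ lengthens stage $j$ by any amount. Another choice is an ideal masked diffusion corrector, which remasks positions chosen independently of the state and redraws them from their exact joint conditional law. If each stage has error $\varepsilon$, the output moves by at most $\sqrt{N\varepsilon/2}$ in total variation. The triangle inequality gives only order $N\sqrt\varepsilon$.

## 5 CONCLUSION AND DISCUSSION

Slowing down can destroy an accurate annealed sampler, but it cannot do so once the sampler tracks the path with forward-KL error $o(1/M)$. Polynomial-time tracking is determined by the relaxed action, which is monotone in $T$ and does not depend on the direction of travel.

We do not claim that the exponent $1/4$ is optimal. The example of Theorem 2 uses block moves, so single-site dynamics may admit a better threshold. Our results concern exact Markov dynamics and make no claim about the training of neural predictors.

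## A USEFUL FACTS

Write $\bar r_s=r-\pi_s(r)$, $\sigma_s=\|\bar r_s\|_s$, and $\phi(f)=f\log f-f+1$. Let $\Delta(\nu,\pi)=\sum_x(\nu-\pi)^2/(\nu+\pi)$ be the triangular discrimination.

**Lemma 1.** *Under Assumption 1, the following hold.*

(a) *$\dot\pi_s=\pi_s\bar r_s$, $|\bar r_s|\le M$, $\|\ddot\pi_s\|_1\le2\sigma_s^2$, and $\int_0^1\sigma_s^2ds\le M$.*

(b) *An annealed process started in equilibrium at either end of the path has law at most $e^M\pi_s$. This remains true conditionally on the times of its updates.*

(c) *If $\nu\le e^M\pi$, then $\mathrm{KL}(\nu\|\pi)\le(1+M)\Delta(\nu,\pi)\le2(1+M)\mathrm{TV}(\nu,\pi)$.*

*Proof.* For (a), use $\ddot\pi_s=\pi_s(\bar r_s^2-\sigma_s^2)$ and $\partial_s\pi_s(r)=\sigma_s^2$.

For (b), realize the process by applying $\pi_s$-preserving kernels at the rings of state-independent Poisson clocks. Such a kernel does not increase $\max\nu/\pi_s$. Moving the target from $s$ to $t$ multiplies this maximum by at most $e^{M|s-t|}$.

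For (c), it suffices to show $\phi(f)\le(1+\log_+f)(f-1)^2/(f+1)$. For $f\le1$, this follows from $\log f\le2(f-1)/(f+1)$. For $f\ge1$, it is equivalent to $(3f-1)\log f\le2f(f-1)$. That follows from $\log f\le(f-1)/\sqrt f$ and $3f-1\le2f^{3/2}$. □

## B PROOF OF THEOREM 1

### B.1 Main argument

Fix $\varepsilon\ge\mathcal K(T)$ with $0<M\varepsilon\le1$. Let $m\ge M$ be an integer. Divide an interval $[a,b]\subseteq[0,1]$ into $m$ windows $I_j=[s_{j-1},s_j]$ of equal length $\delta\le1/m$. For a measurable family $w_s:\Omega\to[0,1]$, let $\bar w_j$ be its average over $I_j$, and set
$$D(w)=T\int_a^b\mathcal E_s(w_s)\,ds,\qquad V(w)=\sum_{j<m}\|\bar w_{j+1}-\bar w_j\|_{s_j}^2 .$$

The first lemma contains everything we need from the accurate run.

**Lemma 2 (Testing the target velocity).**
$$\Big|\int_a^b\dot\pi_s(w_s)\,ds\Big|\le C\Big(\frac Mm+\sqrt{M\varepsilon}+(M\varepsilon)^{1/4}\sqrt{D(w)}+\sqrt{m\varepsilon V(w)}\Big).$$

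The trivial bound $V(w)\le m$ would give the threshold $1/M^2$. The second lemma improves it for solutions of the backward equation. It is a discrete analogue of the half-derivative estimate in time for parabolic equations (Lions, 1961).

**Lemma 3 (Time regularity).** *Let $u_s:\Omega\to[0,1]$ solve $\dot u_s=\pm T'L_s'u_s$ on $[a,b]$, and put $D'=T'\int_a^b\mathcal E_s'(u_s)\,ds$. Then $V(u)+V(u^2)\le C(1+D')$.*

**Completion of the argument.** The theorem is trivial if $M\mathcal K(T)>1$, so we may take $\varepsilon$ as above. Fix $S\subseteq\Omega$ and $t\in[0,1]$.

- For the forward run, take $[a,b]=[0,t]$ and solve $\dot u_s=-T'L'_su_s$ with $u_t=\mathbf 1_S$.
- For the backward run, take $[a,b]=[t,1]$ and solve $\dot u_s=T'L'_su_s$ with $u_t=\mathbf 1_S$.

In both cases $u_s$ is a conditional probability, so $0\le u_s\le1$. Also $\nu_s(u_s)$ is constant and $\partial_s[\pi_s(u_s)]=\dot\pi_s(u_s)$. Since the run starts in equilibrium,
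$$|\nu_t(S)-\pi_t(S)|=\Big|\int_a^b\dot\pi_s(u_s)\,ds\Big|.\tag{1}$$
Integrating $\partial_s[\pi_s(u_s^2)]=\dot\pi_s(u_s^2)\pm2T'\mathcal E_s'(u_s)$ gives
$$2D'\le1+\Big|\int_a^b\dot\pi_s(u_s^2)\,ds\Big|.\tag{2}$$

Put $\xi=M\varepsilon$ and $m=\lceil M\xi^{-1/4}\rceil$. Then $M/m\le\xi^{1/4}$ and $m\varepsilon\le2\xi^{3/4}$. The comparison of Dirichlet forms gives $D(u)\le D'$ and $D(u^2)\le4D'$. Lemmas 2 and 3 now yield
$$\Big|\int_a^b\dot\pi_s(w_s)\,ds\Big|\le C\xi^{1/4}\sqrt{1+D'}\qquad\text{for }w\in\{u,u^2\}.$$
Taking $w=u^2$ in (2) shows that $D'\le C$. Taking $w=u$ then bounds (1) by $C\xi^{1/4}$. Let $\varepsilon\downarrow\mathcal K(T)$. □

### B.2 Proof of Lemma 2

Let $\rho_s=\rho_s^T$, $f_s=\rho_s/\pi_s$, and $\mathcal I_s=\mathcal E_s(f_s,\log f_s)$. We truncate the density with the $C^1$ function
$$\Theta(f)=f\quad(f\le2),\qquad \Theta(f)=4-4/f\quad(f\ge2).$$
Since $\phi(f)\ge(f-1)^2/(2\max\{1,f\})$, we have
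$$(\Theta-1)^2\le8\phi,\qquad 0\le f-\Theta\le2\phi,\qquad|\Theta-f\Theta'|\le16\phi.\tag{3}$$
Also $\sqrt f\,\Theta'\le\sqrt2$, and $|f\Theta''|\le2$ away from $f=2$.

Put $\mu_s=\pi_s\Theta(f_s)$ and $\zeta_s=\pi_s-\mu_s$. Because $\pi_s(\phi(f_s))\le\varepsilon$, (3) gives
$$|\zeta_s(h)|\le\sqrt{8\varepsilon}\,\|h\|_s\qquad\text{for every }h.\tag{4}$$

**Fact 1 (Total dissipation).** $W:=T\int_0^1\mathcal I_s\,ds\le5\sqrt{M\varepsilon}$.

*Proof.* We have $\partial_s\mathrm{KL}(\rho_s\|\pi_s)=-T\mathcal I_s-\rho_s(\bar r_s)$ and $\rho_0=\pi_0$. Hence $W\le\int_0^1|\rho_s(\bar r_s)|\,ds$. By (3) and (4),
$$|\rho_s(\bar r_s)|\le|\zeta_s(\bar r_s)|+|(\rho_s-\mu_s)(\bar r_s)|\le\sqrt{8\varepsilon}\,\sigma_s+2M\varepsilon .$$
Now use $\int_0^1\sigma_s\,ds\le\sqrt M$ and $M\varepsilon\le1$. □

**Fact 2 (Velocity of the truncated law).** *For every $v:\Omega\to[0,1]$,*
$$|\dot\mu_s(v)|\le16M\varepsilon+2T\mathcal I_s+T\sqrt{2\mathcal I_s\,\mathcal E_s(v)} .$$

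*Proof.* Write $f=f_s$. Differentiation gives
$$\dot\mu_s(v)=\dot\pi_s\big((\Theta(f)-f\Theta'(f))v\big)-T\mathcal E_s\big(f,\Theta'(f)v\big).$$
By (3), the first term is at most $16M\varepsilon$ in absolute value.

For the second term, orient each edge so that $f(y)\ge f(x)$. Then
$$\nabla(\Theta'(f)v)=\Theta'(f(y))\nabla v+v(x)\nabla\Theta'(f).$$
Since $\nabla f\le f(y)\nabla\log f$, we have $\Theta'(f(y))\nabla f\le\sqrt{2\,\nabla f\,\nabla\log f}$. We also have $|\nabla\Theta'(f)|\le2\nabla\log f$. Sum over edges and apply Cauchy–Schwarz. □

*Proof of Lemma 2.* On $I_j$, the function $w_s-\bar w_j$ has time average zero, and $\|\dot\pi_s-\dot\pi_{s_j}\|_1\le2\int_{I_j}\sigma_t^2\,dt$. Replacing $w_s$ by $\bar w_j$ on every window therefore changes the integral by at most $2\delta M\le2M/m$. What remains is
$$\sum_j\int_{I_j}\dot\mu_s(\bar w_j)\,ds+\sum_j(\zeta_{s_j}-\zeta_{s_{j-1}})(\bar w_j).$$

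Convexity and Assumption 1 give $\int_{I_j}\mathcal E_s(\bar w_j)\,ds\le e\int_{I_j}\mathcal E_s(w_s)\,ds$. By Fact 2, the first sum is at most $16M\varepsilon+2W+\sqrt{2eW D(w)}$ in absolute value.

After summation by parts, the second sum equals
$$\zeta_b(\bar w_m)-\zeta_a(\bar w_1)-\sum_{j<m}\zeta_{s_j}(\bar w_{j+1}-\bar w_j).$$
By (4), its absolute value is at most $2\sqrt{8\varepsilon}+\sqrt{8m\varepsilon V(w)}$. Fact 1 completes the proof. □

### B.3 Proof of Lemma 3

Let $K=I_j\cup I_{j+1}$. At any two times in $K$, the measures $\pi_z$ agree within a factor $e^2$, and so do the forms $\mathcal E'_z$.

Fix $s\in I_j$ and $t\in I_{j+1}$, and put $h=u_t-u_s$. The function $z\mapsto\pi_z(h(u_z-u_s))$ vanishes at $s$ and equals $\|h\|_t^2$ at $t$. Its derivative is $\dot\pi_z(h(u_z-u_s))\mp T'\mathcal E'_z(h,u_z)$. Since $|u_z-u_s|\le1$,
$$\|h\|_t^2\le e\|h\|_t\int_K\sigma_z\,dz+\frac{T'}2\int_K\big(\mathcal E'_z(h)+\mathcal E'_z(u_z)\big)dz .$$
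We have $\mathcal E'_z(h)\le2e^2(\mathcal E'_s(u_s)+\mathcal E'_t(u_t))$. Young's inequality then gives
$$\|u_t-u_s\|_{s_j}^2\le C\Big(\delta\int_K\sigma_z^2\,dz+\delta T'\big(\mathcal E'_s(u_s)+\mathcal E'_t(u_t)\big)+T'\int_K\mathcal E'_z(u_z)\,dz\Big).$$

Average over $s$ and $t$, and sum over $j$. The right side becomes at most $C(\delta M+D')\le C(1+D')$. By Jensen's inequality, the left side becomes at least $V(u)$. It is also at least $V(u^2)/4$, because $|u_t^2-u_s^2|\le2|u_t-u_s|$. □

## C PROOF OF THEOREM 2

**Construction.** Let $d$ be large. Set $\lambda=(\log d)/d$, $\ell=100\lambda$, and $n=\lfloor1/\ell\rfloor-1$. For $1\le j\le n$, put $s_j=j\ell$ and $t_j=s_j-\ell/2$. Let $\gamma_s$ be the product of $d$ Bernoulli laws with mean $p_s=e^s/(1+e^s)$.

A state is a tuple $(x,y_1,\dots,y_n)$ of strings in $\{0,1\}^d$. Its reward is $|x|$, the number of ones in $x$, and
$$\pi_s=\gamma_s\otimes\gamma_{s_1}\otimes\dots\otimes\gamma_{s_n}.$$
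The *refresh* $R_s$ redraws $x$ from $\gamma_s$. The *exchange* $S_{j,s}$ is the heat-bath update between the current state and the state with $x$ and $y_j$ swapped. Set
$$L_s=\sum_je^{-d|s-t_j|}(R_s-I)+d^{-10}\sum_je^{-d|s-s_j|}(S_{j,s}-I).$$
This generator is $M$-regular with $M=3d$. We give each summand its own Poisson clock, and take $T=d^3$ and $T'=d^{13}$.

**The fast run.** With probability $1-O(d^{-6})$, no exchange occurs and the $j$th refresh clock rings within $\lambda$ of $t_j$ for every $j$. Given such clocks, the law at parameter $s$ is $\pi_t$ for some $t\in[s-3\ell,s]$.

Since $\sigma_z^2\le d/4$ for all $z$, we have $\mathrm{KL}(\pi_t\|\pi_s)\le d(s-t)^2/8$. For all other clocks, the conditional KL is at most $M$ by Lemma 1(b). Convexity gives $\mathcal K(T)\le C(\log^2d)/d$.

**The slow run.** With probability $1-o(1)$, the following all hold:

- Each clock rings only within $20\lambda$ of its center. These windows are disjoint.
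- Each refresh clock rings.
- The $j$th exchange clock rings after $s_j$, for every $j$.

Condition on such clocks. Just before the $j$th group of exchanges, $y_j\sim\gamma_{s_j}$ is untouched. At that moment $x$ is a fresh sample from $\gamma_t$, for some $t$ with $30\lambda\le s_j-t\le70\lambda$.

The final value of $y_j$ is one of these two strings. It is selected at the last exchange, at a time $z\ge s_j$, with weight proportional to $e^{-(z-s_j)|y_j|}$. So the string with fewer ones is selected with probability at least $1/2$.

The final values $Y_j=|y_j|-dp_{s_j}$ are therefore independent, and they satisfy
$$\mathbb EY_j\le\tfrac d2(p_t-p_{s_j})\le-c\log d,\qquad \mathbb EY_j^2\le\tfrac d2+C\log^2d\le d .$$
Thus $\sum_jY_j$ has mean at most $-cn\log d$ and variance at most $nd$. Under $\pi_1$, it has mean zero and variance at most $nd$. The ratio $(n\log d)^2/(nd)$ is of order $\log d$, so Chebyshev's inequality gives $\mathrm{TV}(\rho_1^{T'},\pi_1)\to1$. □

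## D PROOF OF THEOREM 3

**Dual formula.** The measure $\dot\pi_s+\operatorname{div}J$ has total mass zero. Half its $\ell^1$ norm is therefore its largest pairing with a function $w:\Omega\to[0,1]$. The resulting objective is convex and coercive in $J$ and affine in $w$, so it has a saddle point. For fixed $w$, the minimizer is $J=2Tc_s\nabla w$. Hence the optimal flux satisfies $|J|\le2Tc_s$, and
$$\mathcal R(T)=\int_0^1\max_{0\le w\le1}\big\{\dot\pi_s(w)-T\mathcal E_s(w)\big\}\,ds.\tag{5}$$

**Sufficiency.** Let $f=\rho_s^T/\pi_s$, $z=1/(1+f)$, and $w=2z-z^2\in[0,1]$. From $\Delta(\rho,\pi)=4\sum_x\pi^2/(\pi+\rho)-2$ we obtain
$$\tfrac14\,\partial_s\Delta(\rho_s^T,\pi_s)=\dot\pi_s(w)+T\mathcal E_s(f,z^2).$$
On an edge, put $k=z(x)+z(y)\in(0,2]$. Then
$$-\nabla f\,\nabla(z^2)=\Big(\frac1{z(x)}+\frac1{z(y)}\Big)(\nabla z)^2\ge\frac4k(\nabla z)^2\ge(2-k)^2(\nabla z)^2=(\nabla w)^2 .$$
By (5), $\Delta(\rho_s^T,\pi_s)\le4\mathcal R(T)$ for every $s$. Lemma 1(b) and (c) give the first claim.

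**Necessity.** Take $\varepsilon\ge\mathcal K(T)$ with $\xi=M^2\varepsilon\in(0,1]$. By continuity in $s$, (5) is the supremum of $\int_0^1\dot\pi_s(w_s)\,ds-D(w)$ over step functions $w$. Apply Lemma 2 with $m=\lceil M\xi^{-1/4}\rceil$ and $V(w)\le m$. Since $C(M\varepsilon)^{1/4}\sqrt D-D\le C^2\sqrt{M\varepsilon}/4$, we get
$$\mathcal R(T)\le C\big(M/m+\sqrt{M\varepsilon}+m\sqrt\varepsilon\big)\le C\xi^{1/4}.\qquad\square$$

## E PROOF OF THEOREM 4

### E.1 Reduction

In the parameter $s$, each site is updated at rate $\tau=T/d$. Its new value has mean $\tanh(a_i+s)$, where $a_i=J_s(x_{i-1}+x_{i+1})$ and $J_s=sd^3$.

Let $s_0=d^{-2}$. After $s_0$, an update disagrees with two equal neighbors with probability at most $e^{-3d}$. Since $T\le e^d$, we may set $J_s=\infty$ for $s\ge s_0$, at a total-variation cost of at most $e^{-2d}$.

From $s_0$ on, a site then copies its neighbors when they agree. Otherwise it becomes plus with probability $(1+\theta_s)/2$, where $\theta_s=\tanh s$. Both constant configurations are absorbing.

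Write $\tau\mathcal G_s$ for the generator of this modified chain and $g_s=\tanh(2J_s)$. Note that $\tanh a_i=g_s(x_{i-1}+x_{i+1})/2$.

### E.2 Fast annealing

Suppose $d^{1+\eta}\le\tau\le d^{3-\eta}$, and let $s_*=d^{-1+\eta/2}$. Let $Z$ count the edges whose two ends are plus.

**Fact 3 (Many plus edges survive).** *At parameter $s_*$, we have $Z\ge cd^{1-\eta/8}$ with probability at least $1-\exp(-cd^{\eta/8})$.*

*Proof.* By monotone coupling, it suffices to treat the zero-field chain, whose updates have mean $\tanh a_i$. Such an update copies a uniformly chosen neighbor with probability $g_s$. Otherwise it draws a fresh uniform sign.

As in voter-model duality (Liggett, 1985), trace each spin backward to a fresh or initial sign. The trace is a simple random walk with jump rate at most $\tau$. Two traces end at the same sign or at independent signs. So each edge has two plus ends with probability at least $1/4$.

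Take $k=\lfloor d^{\eta/8}\rfloor$ disjoint arcs of $3\ell$ sites each, where $\ell=\lfloor d/(3k)\rfloor$. Call an arc *good* if both conditions hold:

- All traces from its middle $\ell$ sites stay in the arc.
- At least $1/8$ of the edges between these sites have two plus ends.

Since $\tau s_*\le d^{2-\eta/2}$, the exponential tail bound for the walk shows that the first condition fails with probability at most $2d\exp(-cd^{\eta/4})$. The second holds with probability at least $1/7$, by Markov's inequality.

Whether an arc is good depends only on the randomness attached to its own sites. The arcs are therefore good independently, each with probability at least $1/8$. One good arc suffices. □

**Fact 4 (Exponential drift).** *Let $s\ge s_0$ and $0<\theta\le\theta_s$. In a configuration with $N$ walls, meaning edges with unequal ends,*
$$\mathcal G_s(1-\theta)^Z\le-N\,\frac{\theta(\theta_s-\theta)}{2(1-\theta)}\,(1-\theta)^Z .$$

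*Proof.* Only the ends of walls can flip. Split the rate of each flip equally among the walls at that site.

At each wall, the minus end contributes rate at least $1/2$, and its flip raises $Z$ by at least one. A flip of the plus end either leaves $Z$ unchanged, or has rate $(1-\theta_s)/2$ and lowers $Z$ by one. The relative contribution of the wall is thus at most $-\frac\theta2+\frac{1-\theta_s}2\cdot\frac\theta{1-\theta}$. □

With $\theta=\theta_{s_*}$, the process $(1-\theta)^Z$ is a supermartingale after $s_*$. On the event of Fact 3, the all-minus state is therefore reached with probability at most $\exp(-cd^{3\eta/8})$.

Next take $\theta=1/4$ and $s\ge1/2$. The function $F=(3/4)^Z\mathbf 1\{x\text{ is nonconstant}\}$ satisfies $\mathcal G_sF\le-cF$. So the output is nonconstant with probability at most $(4/3)^de^{-c\tau/2}$.

The output is thus all plus with probability at least $1-\exp(-cd^{\eta/8})$. The target gives this state mass $1-O(e^{-2d})$. Lemma 1(b) and (c), applied to the original chain with $M=O(d^4)$, prove part 1.

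### E.3 Slow annealing

Suppose $\tau\ge d^{3+\eta}$, and let $s_1=d^{-1-\eta/2}\ge2s_0$. Let $\bar x$ be the average spin. Let $q_i$ be the probability that an update flips site $i$, and put $Q=\sum_iq_i$.

We have $q_i\ge\frac14\operatorname{sech}^2(a_i+s)$. For $s\le s_1$, it follows that
$$0\le\tanh(a_i+s)-\tanh a_i\le se^{2s}\operatorname{sech}^2(a_i+s)\le5s_1q_i .$$
Hence, for some $B=B(s,x)$ with $0\le B\le5s_1Q/d$,
$$\mathcal G_s\bar x=-(1-g_s)\bar x+B,\qquad \mathcal G_s\bar x^2=2\bar x\,\mathcal G_s\bar x+4Q/d^2.\tag{6}$$

**The bias stays small.** Set $\kappa=3ds_1=o(1)$ and $U=\bar x-\kappa\bar x^2$. By (6),
$$\mathcal G_sU\le-(1-g_s)(U-\kappa)+\frac{10s_1Q}d-\frac{4\kappa Q}{d^2}\le-(1-g_s)(U-\kappa).$$
Initially $\mathbb EU\le0$, so $\mathbb EU\le\kappa$ throughout $[0,s_1]$. Thus $\mathbb E\bar x\le2\kappa$ at $s_1$.

**The walls disappear.** On $[s_0,s_1]$ we have $g_s=1$, so (6) gives $\mathcal G_s\bar x^2\ge2Q/d^2$. Every nonconstant configuration has $Q\ge1/2$. Since $\bar x^2\le1$ and the constant configurations absorb,
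$$\mathbb P(\text{nonconstant at }s_1)\le\frac{d^2}{\tau(s_1-s_0)}\le2d^{-\eta/2}.$$

Together, these estimates show that the chain is all minus at $s_1$ with probability at least $\frac12-o(1)$, and it stays there. Finally, $\pi_1(\text{all minus})\le e^{-2d}$. The inequality $\mathrm{KL}(\rho\|\pi)\ge\rho(S)\log(1/\pi(S))-\log2$ proves part 2. □

## F PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* Let $T'\ge T$, and let $f_t$ and $f'_t$ be the densities of the two runs with respect to $\pi_t$. We have $\dot f_t=TL_tf_t-\bar r_tf_t$ and $f_0=1$. Both $e^{\delta TL_t}$ and multiplication by $e^{-\delta\bar r_t}$ preserve nonnegative decreasing functions. By the product formula, $f_t$ is decreasing, and so is $f'_t$.

Solve $\dot u_t=-T'L_tu_t$ on $[0,s]$ with $u_s=-\log f'_s$. Every $u_t$ is increasing. Since jumps join comparable states,
$$\partial_t[\rho_t^T(u_t)]=(T'-T)\,\mathcal E_t(f_t,u_t)\le0 .$$
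Thus $\rho_s^T(u_s)\le\pi_0(u_0)=\rho_s^{T'}(u_s)$. This gives
$$\mathrm{KL}(\rho_s^{T'}\|\pi_s)\le\rho_s^T(\log f'_s)\le\mathrm{KL}(\rho_s^T\|\pi_s),$$
where the last step is $\mathrm{KL}(\rho_s^T\|\rho_s^{T'})\ge0$. □

*Proof of Proposition 2.* By data processing and induction, it suffices to prove the one-step bound
$$\mathrm{KL}(\mu\|\nu Q)\le\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\mu\|\pi).\tag{7}$$
This says that the Donsker–Varadhan (1975) rate function of $Q$ is at most that of independent sampling, and we claim no priority for that comparison.

By approximation, assume $g=\nu/\pi>0$, and put $h=g/Qg$. The operator $h^{1/2}Qh^{1/2}$ is self-adjoint on $L^2(\pi)$, has nonnegative entries, and fixes the positive function $h^{-1/2}g$. Its norm is therefore one.

Testing it on $h^{1/2}$ gives $\pi(hQh)\le\pi(h)$. Nonnegativity of the spectrum of $Q$ gives $\pi(hQh)\ge\pi(h)^2$. Hence $\pi(h)\le1$. The entropy variational inequality now yields
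$$\mu(\log h)\le\mathrm{KL}(\mu\|\pi)+\log\pi(h)\le\mathrm{KL}(\mu\|\pi).$$
Since $\nu Q$ has density $Qg$, this is (7).

For optimality, take $\Omega=\{0,\dots,N\}$, $\rho_0=\delta_0$, and $P_j=I$. Let $\pi^{(j)}$ tend to $(1-p)\delta_0+p\delta_j$, and let $Q_j$ be its heat-bath update on $\{0,j\}$. Both sides of the inequality tend to $-N\log(1-p)$. □
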